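# The Price of Not Knowing the Groups: Exact Computational Limits of Semiparametric Model Construction via Variable Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2011) asked how to find, with feasible computation, the groups of variables in an additive index model. We determine how well this model can be fitted when the groups are unknown and the design is Gaussian with unknown covariance. Suppose that the effective dimension is $K$, the noise level is $\sigma$, and at most $R$ groups contain more than $R$ variables. About $\sigma^2K$ observations suffice if the groups are given or found by exhaustive search. We construct a polynomial-time screen - cluster - estimate procedure that needs about $\sigma^2KR^{k-1}$ observations when the nonlinearity of the links appears by Hermite order $k$. For $KR^{k-1}\ll T/\sigma^2\ll KR^k$, its maximal prediction risk from $T$ observations is at most $1/\{4(k+1)\}+o(1)$. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves this constant when $R^2\ll K$ and $R^{k+2}\ll\sigma^2K$. For noise above a polylogarithmic level, we prove the same lower bound unconditionally, for all $R\le\sqrt K$, against estimators of low degree in the responses. For those estimators we also match the upper bound's constant for monotone links.

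*Keywords*: Semiparametrics, Variable Clustering, Screening, Thresholding, Computational Limits

*JEL classification*: C13, C14, C38, C55

## 1 Introduction

### 1.1 Semiparametric Models with Unknown Groups

A single index model places all regressors under one link function, and an additive model gives each regressor its own. Between them lies the model
$$E(y\mid x)=\sum_{s=1}^S\ell_s\,g_s(\beta_s^\top x_{A_s}),\tag{1}$$
where $A_1,\dots,A_S$ are disjoint and mutually independent groups of variables.

When the groups are known, (1) can be fitted by the method of Li, Li and Zhu (2010), or from one least squares vector as in Wang et al. (2015). When they are unknown, one can search over structures, as in Baraud and Birgé (2014) and Pan and Zhu (2017). The number of partitions is superexponential, however.

Song (2011) proposed to avoid the search. His SCE approach screens the variables, clusters them using a thresholded correlation matrix, and then estimates (1). His theorems concern the covariance estimate, and leave the main question open. Can a feasible procedure do as well as exhaustive search, and if not, how well can it do?

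### 1.2 Relation with Computational Limits

For Gaussian models with boundedly many indices, sharp low-degree thresholds are known (Damian, Lee and Bruna, 2025). For a growing number $S$ of nearly orthogonal indices in dimension $K$, with links of Hermite rank $p>2$, Oko et al. (2024) give an upper bound of order $SK^{p-1}$ and a correlational query lower bound of order $SK^{p/2}$. These results do not settle (1). Its links have a linear trend, so least squares finds each $\beta_s$ up to scale, and only the partition is hidden.

The closest thresholds are those for a constant block planted in a Gaussian matrix or tensor (Chen and Xu, 2016; Luo and Zhang, 2022). For equal groups and equal coefficients, they suggest the exponent found below. They do not treat regression data, unknown links, unequal coefficients, correlated regressors or prediction risk.

This article makes two contributions. *First*, we give a polynomial-time SCE procedure whose guarantee needs no lower bound on coefficients, group sizes or group strengths. When no screening is needed, it also needs no eigenvalue condition. *Second*, we prove lower bounds that match its limiting risk, including the constant. The resulting risk is a staircase in $\log T/\log K$, while the unrestricted minimax risk tends to zero polynomially.

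Section 2 sets up the model and Section 3 states the results. Section 4 describes the procedure, Section 5 applies the results to familiar models, and Section 6 discusses their limits. All proofs are in the appendix.

## 2 Additive Index Model Estimation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function. Let $Z\sim N(0,1)$, and let $h_i$ be the orthonormal Hermite polynomials. Put
$$c_i(g)=E\,g(Z)h_i(Z),\qquad \nu(g)=\sum_{i\ge2}c_i(g)^2,\qquad U_\theta g=\sum_i\theta^ic_i(g)h_i .$$
Thus $\nu(g)$ is the variance of the nonlinear part of $g$, and $U_\theta g(u)=E\,g(\theta u+\sqrt{1-\theta^2}Z)$.

We use two classes of Lipschitz links with $Eg(Z)=0$:
$$\mathcal G^\uparrow=\{g:0\le g'\le1\}\ \subset\ \mathcal G=\{g:\|g'-\tfrac12\|\le\tfrac12,\ |g'|\le L\},\qquad L\ge1 .$$
The larger class imposes $0\le g'\le1$ only in mean square. Equivalently,
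$$\sum_i i\,c_i(g)^2=\|g'\|^2\le c_1(g)\le1.\tag{2}$$

We observe $T\ge3$ independent copies $(X_t,y_t)$ of $(x,y)\in\mathbb R^J\times\mathbb R$. Write $f=E(y\mid x)$, and let $f_1=b^\top x$ be the best linear predictor.

**ASSUMPTION 2.1**

- **A1** $x\sim N(0,\Sigma)$, where $\Sigma$ is nonsingular, has unit diagonal, and is block diagonal for a partition $A_1,\dots,A_S$.
- **A2** Model (1) holds with $g_s\in\mathcal G$, $\ell_s\ge0$ and $\sum_s\ell_s^2\le1$. Each index $u_s=\beta_s^\top x_{A_s}$ has variance one.
- **A3** $E\exp\{(y-f)^2/\sigma^2\}\le2$, where $\sigma\ge1$.
- **A4** $\min(J,|b|_1^2)\le K$.
- **A5** At most $R$ groups with $\ell_s>0$ have more than $R$ elements.

Call this class $\mathcal P$, and write $\mathcal P^\uparrow$ for the subclass with links in $\mathcal G^\uparrow$. The partition, $\Sigma$, and all $\ell_s,g_s,\beta_s$ are unknown. The risk is $E\|\hat f-f\|^2$.

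If $J=K$, then A4 is void, and so is A5 for $R=\lfloor\sqrt K\rfloor$. If $J>K$, then A4 is a sparsity condition.

A *polynomial-time* estimator can be computed and evaluated in time polynomial in $J$ and $T$. Real arithmetic and normal sampling have unit cost. An estimator has *degree $D$* if it is a polynomial of degree at most $D$ in $y_1,\dots,y_T$. Its coefficients are functions in $L^2$ that may depend arbitrarily on $X_1,\dots,X_T$.

**ASSUMPTION 2.2 (Planted clique of order $d$)** Include each $d$-subset of $N$ vertices independently with probability $1/2$. Then add all $d$-subsets of a uniformly random set of size $N^{\kappa+o(1)}$, where $0<\kappa<1/2$. Every randomized polynomial-time algorithm finds this set with probability $o(1)$.

For $d=2$ this is the planted clique conjecture. For $d>2$ it is the search form of the conjecture studied by Luo and Zhang (2022).

## 3 Estimates' Properties

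### 3.1 Interplay Between Sample Size and Computation

Define
$$\gamma_k=\frac1{4(k+1)},\qquad \gamma_k^\uparrow=\max\{\nu(g):g\in\mathcal G^\uparrow,\ c_i(g)=0\text{ for }2\le i\le k\}.$$
Lemma 7.1 shows that $\gamma_k/100\le\gamma_k^\uparrow\le\gamma_k$.

**ASSUMPTION 3.1** Fix an integer $k\ge1$ and numbers $0<\rho\le1/2$ and $\alpha$ with
$$1+(k-1)\rho<\alpha<1+k\rho .$$
Let $K\to\infty$ with $R=\lfloor K^\rho\rfloor$ and $T/\sigma^2=K^{\alpha+o(1)}$. Suppose also that $J\ge K$, $\log J=K^{o(1)}$, $\sigma\le K^{O(1)}$ and $(\log K)^{k+1}\le L=K^{o(1)}$.

**THEOREM 3.1 (What do unknown groups cost?)** *Under Assumption 3.1:*

*(a) The maximal risk over $\mathcal P$ is $O(K^{-c})$, for some $c>0$, for an exhaustive search estimator. The same holds for a polynomial-time estimator that is given the groups.*

*(b) Without the groups, the polynomial-time estimator of Section 4 has maximal risk at most $\gamma_k+o(1)$ over $\mathcal P$, and at most $\gamma_k^\uparrow+o(1)$ over $\mathcal P^\uparrow$.*

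*(c) Suppose that Assumption 2.2 holds for $d=k+1$, and that*
$$\rho<1/2,\qquad J\le K^{O(1)},\qquad R^{k+2}\le\sigma^2K^{1-\delta}\ \text{ for some fixed }\delta>0.\tag{3}$$
*Then every polynomial-time estimator has maximal risk at least $\gamma_k-o(1)$ over $\mathcal P$, and at least $c(\log K)^{-2k}$ over $\mathcal P^\uparrow$.*

*(d) If $\sigma\ge L\log K$, every estimator of degree $K^{o(1)}$ has maximal risk at least $\gamma_k-o(1)$ over $\mathcal P$, and at least $\gamma_k^\uparrow-o(1)$ over $\mathcal P^\uparrow$.*

Under the conditions of (c), the polynomial-time minimax risk over $\mathcal P$ therefore converges to $1/\{4(k+1)\}$. It takes the values $1/8,1/12,1/16,\dots$, and each step down costs a factor $R$ in sample size. At constant noise, the last condition in (3) reads $\rho<1/(k+2)$.

The theorem follows from four more detailed results.

### 3.2 Upper Bounds

Put $\Lambda=L\log(JT)$, and let $0<\epsilon\le1/100$.

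**THEOREM 3.2 (Risk of the SCE estimate)** *For each $k\ge1$ there is a constant $C_k$ with the following property. If $T\ge\sigma^2KR^{k-1}(\Lambda/\epsilon)^{C_k}$, then throughout $\mathcal P$,*
$$E\|\hat f-f\|^2\le\sum_s\ell_s^2\,\nu(g_s)\,\mathbf 1\{|c_i(g_s)|\le2^k\epsilon\text{ for all }2\le i\le k\}+C_k\epsilon .$$
*The running time is polynomial, with an exponent that does not depend on $k$.*

Thus one visible coefficient of order $2,\dots,k$ is enough for the whole link to be learned.

**THEOREM 3.3 (Known groups or exhaustive search)** *There is an absolute constant $C$ such that, if $T\ge\sigma^2K(\Lambda/\epsilon)^C$, risk $C\epsilon$ is attainable uniformly over $\mathcal P$. If the groups are given, it is attainable in polynomial time.*

This benchmark is in the spirit of the earlier work cited in Section 1.1.

### 3.3 Lower Bounds

Lemma 7.1 constructs a Lipschitz function $\tilde h$ that equals $h_{k+1}$ on $[-\log K,\log K]$.

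**THEOREM 3.4 (All polynomial-time estimates)** *Assume the conditions of Theorem 3.1(c), and let $(\log K)^{-k-1}\le\eta\le1$. Consider models with $\Sigma=I$ and independent $N(0,\sigma^2/4)$ errors, in which the first $K$ variables are split into*

- *groups of size $R$, with weight $\sqrt{R/K}$ and link $u/2+\eta\tilde h(u)$;*
- *singletons, with weight $K^{-1/2}$ and link $u/2$.*

*Every polynomial-time estimator has maximal risk at least $(1-o(1))\eta^2$ over these models.*

**THEOREM 3.5 (Low-degree estimates, every link)** *Fix $k\ge1$ and $\epsilon\in(0,1)$. Let $R\to\infty$, $R^2\le K\le J$, $T\le K^{O(1)}$, $\sigma\ge L\log K$, $D\ge1$ and*
$$D^{k+1}T/(\sigma^2KR^k)\to0 .$$
*Let $g\in\mathcal G$, which may depend on $K$, satisfy $c_i(g)=0$ for $2\le i\le k$. Then there is a family in $\mathcal P$ on which every degree $D$ estimator has average risk at least $(1-\epsilon)\nu(g)-o(1)$.*

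*Its members have $\Sigma=I$ and differ only by a permutation of the variables. All groups of positive weight except one have link $g$. If $g\in\mathcal G^\uparrow$, the family lies in $\mathcal P^\uparrow$.*

In both theorems, everything except the partition may be revealed to the estimator.

## 4 The Screen - Cluster - Estimate (SCE) Procedure

We keep Song's three stages but change their content. Split the sample into six parts of size $T_0=\lfloor T/6\rfloor$. Write $[a]$ for $a$ clipped to $[-\Lambda,\Lambda]$. To *aggregate* a finite dictionary means to apply the exponentiated gradient method of Kivinen and Warmuth (1997), as specified in Lemma 7.2.

### 4.1 Screen

**1.** If $J\le K$, keep all variables. Otherwise aggregate the functions $\pm\sqrt K[x_j]$ on part 1, obtaining $\sum_j\check b_j[x_j]$. Draw $\lceil K/\epsilon^2\rceil$ indices independently, with probabilities proportional to $|\check b_j|$. Call the retained set $I$, and put $n=|I|$.

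A linear screen suffices for the nonlinear model, because every set $I$ satisfies
$$\|f-E(f\mid x_I)\|^2\le\|f_1-E(f_1\mid x_I)\|.\tag{4}$$

### 4.2 Cluster

**2.1** On part 2, regress each retained variable on its predecessors. Divide each residual function by its root mean square on part 3. Call the new variables $\tilde z\in\mathbb R^n$.

**2.2** Let $\hat b$ be the mean of $y\tilde z$ on part 4. For $2\le i\le k$, let $\hat P_i(\theta)$ be the mean on part 5 of
$$y\,|\theta|^ih_i(\theta^\top\tilde z/|\theta|).$$
This is a polynomial in $\theta$.

**2.3** *Small groups.* For each $i$ and $j$, keep the entries of $\nabla\hat P_i(e_j)$ whose absolute value exceeds $\zeta=\sigma\Lambda^{C_k'}/(\epsilon\sqrt T)$. The result is a candidate direction. The constant $C_k'$ comes from Lemma 7.4.

**2.4** *Large groups.* For each $i$, put $\hat M=\nabla^2\hat P_i(\hat b)$. Let $\Pi$ project onto the eigenvectors of $\hat M$ whose eigenvalues exceed $\eta_i=\epsilon^{3k+1}R^{-(i-1)/2}$ in absolute value. With $v_j=\Pi\hat Me_j$, form the clusters
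$$\hat A(j)=\{j':v_{j'}\ne0,\ |v_j^\top v_{j'}|\ge0.9\,|v_j||v_{j'}|\}.$$
The restriction of $v_j$ to $\hat A(j)$ is a candidate direction.

Step 2.1 removes collinearity, and its population version preserves the unknown groups. Step 2.2 uses Hermite statistics as in Dudeja and Hsu (2018). Evaluating them at $\hat b$ is related to the staircase mechanism of Abbe, Boix-Adserà and Misiakiewicz (2023). Clustering projected columns goes back to McSherry (2001).

### 4.3 Estimate

**3.** Normalize $\hat b$ and all candidates, discarding zero vectors. Put $U=\Lambda^3\sqrt n$. On part 6, aggregate the constants $\pm U$ and the functions
$$\pm U\,\mathbf 1\{w^\top\tilde z>t\},$$
where $w$ ranges over these directions and $t\in T^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$. The result is $\hat f$.

False candidates need not be removed, since they enter the risk only through the logarithm of their number.

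## 5 Application

Sample sizes in this section are stated up to logarithmic factors.

*Classical models.* Single index, additive and partially linear single index models with independent regressors have $R=1$. Taking $k$ large in Theorem 3.2 gives any fixed accuracy from $\sigma^2K$ observations, without knowing which model holds.

*Convex and sigmoid links.* A nonlinear convex link has $c_2\ne0$. The link $\tanh$ has $c_2=0\ne c_3$. Theorems 3.2 and 3.5 give the following sample sizes, which are sufficient for SCE and necessary at polylogarithmic degree and noise.

| Link | Groups given | Groups unknown | Arbitrary partition, $J=K$ |
|---|---|---|---|
| convex | $K$ | $KR$ | $K^{3/2}$ |
| $\tanh$ | $K$ | $KR^2$ | $K^2$ |

*Comparison with nonparametrics.* With $J=K$ and $T=K^\alpha$, rotation invariant kernel methods learn the polynomial degrees below $\alpha$ (Ghorbani et al., 2021). For an arbitrary partition, SCE learns every link whose nonlinearity starts below degree $2\alpha-1$.

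*Time series.* For a stationary $m$-dependent series, keep every $(m+1)$th observation. The upper bounds then hold with $T/(m+1)$ in place of $T$.

## 6 Concluding Remarks and Discussions

Unknown groups cost little statistically. Computationally they cost a factor $R^{k-1}$ in sample size, in the senses of Theorems 3.4 and 3.5. If the covariance matrix reveals the groups, as Song's procedure supposes, Theorem 3.3 removes this cost.

*Scope of the Lower Bounds*

Theorem 3.4 is conditional on a conjecture. Theorem 3.5 is unconditional but restricts the estimator, as in Schramm and Wein (2022), and SCE is not itself a polynomial. For monotone links, we have matched the constant $\gamma_k^\uparrow$ only against low-degree estimators. Against all polynomial-time estimators we have the logarithmic bound in Theorem 3.1(c).

*Other Designs*

The proofs use Gaussian regressors and disjoint groups. Other designs, overlapping groups and the boundary values of $\alpha$ are not covered.

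## 7 Appendix

Constants $c,C>0$ depend only on $k$ and, in the lower bounds, on the other fixed numbers. We use Gaussian concentration and the identity
$$E\,h_i(v^\top z)h_j(w^\top z)=\mathbf 1\{i=j\}(v^\top w)^i$$
for unit vectors $v,w$ and $z\sim N(0,I)$. We also use two published inequalities.

For independent centered symmetric $p\times p$ matrices $Y_t$, Tropp (2016, Theorem I) gives
$$E\Big\|\sum_tY_t\Big\|\le C\Big\{\log(2p)\Big\|\sum_tEY_t^2\Big\|\Big\}^{1/2}+C\log(2p)\Big(E\max_t\|Y_t\|^2\Big)^{1/2}.\tag{5}$$

For a polynomial $V$ of degree at most $d$ in independent signs with means in $[-1/2,1/2]$, O'Donnell (2014, Theorem 10.21) gives
$$\|V\|_q\le\{4(q-1)\}^{d/2}\|V\|_2,\qquad q\ge2.\tag{6}$$
The same bound holds for Gaussian variables.

**LEMMA 7.1** *Put $d=k+1$.*

*(a) As $\epsilon\to0$, the supremum of $\nu(g)$ subject to $|c_i(g)|\le\epsilon$, $2\le i\le k$, is at most $\gamma_k+o(1)$ on $\mathcal G$ and at most $\gamma_k^\uparrow+o(1)$ on $\mathcal G^\uparrow$.*

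*(b) $\gamma_k/100\le\gamma_k^\uparrow\le\gamma_k$.*

*(c) There is a function $\tilde h$, equal to $h_d$ on $[-\log K,\log K]$ and orthogonal to $h_0,\dots,h_k$, with $|\tilde h'|\le C(\log K)^k$ and $\|\tilde h-h_d\|+\|\tilde h'-h_d'\|\le Ce^{-c\log^2K}$.*

**Proof.** (a) By (2), $\sum_{i\ge2}ic_i^2\le c_1-c_1^2\le1/4$. Hence $\nu\le k\epsilon^2+\gamma_k$. The claim for $\mathcal G^\uparrow$ follows from its compactness in $L^2$.

(b) The upper bound follows from (a). For the lower bound, put $t=\sqrt2u$, $\omega=2\sqrt d$ and
$$\psi(u)=e^{\mathrm i\omega t-t^2/4}\,h_d(t-\mathrm i\omega)/h_d(-\mathrm i\omega).$$
Then $\psi(u)e^{-u^2/2}$ is a multiple of $\partial_t^de^{-(t-\mathrm i\omega)^2/2}$. So $\psi$ is orthogonal to $h_0,\dots,h_k$.

The zeros of $h_d$ are real and symmetric. Therefore $\log|h_d(t-\mathrm i\omega)|$ is even, and its second derivative is at most $d/\omega^2=1/4$ in absolute value. This gives $e^{-3t^2/8}\le|\psi|\le e^{-t^2/8}$, and hence
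$$\|\psi\|^2\ge1/2,\qquad|\psi'|\le\sqrt2\,|\psi|\,(\omega+|t|/2+d/\omega)\le5\sqrt d .$$
Let $r$ be whichever of the real and imaginary parts of $\psi$ has the larger norm. Then $u/2+r/(10\sqrt d)$ lies in $\mathcal G^\uparrow$ and has $\nu\ge1/(400d)$.

(c) Let $\varphi$ be the normal density. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Take
$$\tilde h=(-1)^d(d!)^{-1/2}\varphi^{-1}\{\chi(\cdot/\log K)\varphi\}^{(d)}.$$
Integration by parts gives the orthogonality, and Leibniz's rule gives the bounds. $\square$

**LEMMA 7.2** *Let $F_1,\dots,F_N$ be bounded by $U$, with $0$ in their convex hull $\mathcal C$. Suppose that $\kappa=(U/\sigma)\sqrt{\log N/T_0}\le1/2$. Then aggregation yields*
$$E\|\hat F-f\|^2\le\min_{F\in\mathcal C}\|F-f\|^2+8\sigma U\sqrt{\log N/T_0}.$$

**Proof.** Put $l_t(p)=\{y_t-\sum_ap_aF_a(X_t)\}^2$ and $\eta=\kappa/(2U^2)$. Start from uniform weights, and update $p_{t+1,a}\propto p_{t,a}\exp\{-\eta\,\partial_al_t(p_t)\}$. Let $\hat F$ be the average of the $T_0$ predictors.

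Since $|\nabla l_t|_\infty^2\le4U^2l_t$, convexity and Hoeffding's lemma give, for every $p$,
$$\sum_t\{l_t(p_t)-l_t(p)\}\le\frac{\log N}\eta+\frac\eta2\sum_t|\nabla l_t(p_t)|_\infty^2\le\frac{\log N}\eta+\kappa\sum_tl_t(p_t).$$
Take expectations and apply Jensen's inequality. The result follows from $(1-\kappa)^{-1}\le1+2\kappa$ and $\min_pEl_t(p)\le Ey^2\le2\sigma^2$. $\square$

**LEMMA 7.3** *Let $W$ have unit columns $w_s$, let the $\beta_s$ be orthonormal, and let $z\sim N(0,I)$. If $c_0(\psi_s)=0$ for all $s$, then*
$$\Big\|\sum_s\psi_s(w_s^\top z)\Big\|^2\le\|W\|^2\sum_s\|\psi_s\|^2 .$$
*If also $c_1(\psi_s)=0$ for all $s$, then*
$$\Big\|\sum_s\{\psi_s(w_s^\top z)-\psi_s(\beta_s^\top z)\}\Big\|^2\le2\|W\|^2\sum_s\|\psi_s'\|^2|w_s-\beta_s|^2 .$$

**Proof.** Work at each Hermite order $i$, identifying $h_i(w^\top z)$ with $w^{\otimes i}$. Any tensors $V_s$ satisfy $|\sum_sw_s\otimes V_s|^2\le\|W\|^2\sum_s|V_s|^2$. This proves the first claim.

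For the second, write
$$w^{\otimes i}-\beta^{\otimes i}=w\otimes(w^{\otimes(i-1)}-\beta^{\otimes(i-1)})+(w-\beta)\otimes\beta^{\otimes(i-1)}.$$
Apply the same inequality to the first terms, using $|w^{\otimes(i-1)}-\beta^{\otimes(i-1)}|^2\le(i-1)|w-\beta|^2$. The second terms are orthogonal across $s$, because $i\ge2$. $\square$

**Proof of (4) and reduction to the retained variables.** By independence of the groups, $E(u_s\mid x_I)=\theta_su_s^I$. Here $0\le\theta_s\le1$, and $u_s^I$ is a standardized index on $A_s\cap I$. Groups with $\theta_s=0$ are given weight zero. Thus
$$f^I:=E(f\mid x_I)=\sum_s\ell_s(U_{\theta_s}g_s)(u_s^I),\qquad U_{\theta_s}g_s\in\mathcal G .$$
By (2) and Cauchy–Schwarz,
$$\|f-f^I\|^2=\sum_{s,i}\ell_s^2(1-\theta_s^{2i})c_i(g_s)^2\le\sum_s\ell_s^2(1-\theta_s^2)c_1(g_s)\le\Big\{\sum_s\ell_s^2(1-\theta_s^2)c_1(g_s)^2\Big\}^{1/2}.$$
This is (4).

Suppose $J>K$. Clipping changes each linear function in Step 1 by at most $1/T$ in $L^2$. Lemma 7.2 and the sample size condition therefore give $E\|\check b^\top x-f_1\|^2\le\epsilon^2$.

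The average of $|\check b|_1\operatorname{sign}(\check b_j)x_j$ over the sampled indices approximates $\check b^\top x$ with mean squared error at most $\epsilon^2$. This is Maurey's argument. By (4), $E\|f-f^I\|^2\le2\epsilon$.

Now condition on $I$, and rename $f^I$, its links and its groups as $f$, $g_s$ and $A_s$. For Theorem 3.2 it suffices to prove
$$E\|\hat f-f\|^2\le\sum_s\ell_s^2\nu(g_s)\mathbf 1\{|c_i(g_s)|\le\epsilon,\ 2\le i\le k\}+C\epsilon .\tag{7}$$
Indeed, if $\theta_s\ge1/2$, the term in (7) is at most the corresponding term in the theorem. The terms with $\theta_s<1/2$ sum to at most the screening error.

Let $z\sim N(0,I_n)$ be the population Gram–Schmidt orthonormalization of the retained variables. It acts within each group. So, after renaming, $u_s=\beta_s^\top z$ with $\beta_s$ a unit vector supported on $A_s$. Put
$$a_{si}=\ell_sc_i(g_s),\qquad b=\sum_sa_{s1}\beta_s,\qquad r_s=g_s-c_1(g_s)h_1 .$$
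Write $\tilde z=Bz$, and let $B_0$ be the diagonal part of $B$.

**LEMMA 7.4** *For a suitable $C_k'$, the following hold with probability at least $1-\epsilon$, for all $2\le i\le k$.*

*(a) $\|B-I\|\le\sqrt n\zeta$ and $|\hat b-b|\le\sqrt n\zeta$.*

*(b) $\|\nabla^2\hat P_i(\hat b)-\sum_s\mu_s\beta_s\beta_s^\top\|\le\sqrt n\zeta$, where $\mu_s=i(i-1)a_{si}a_{s1}^{i-2}$.*

*(c) $|\nabla\hat P_i(e_j)-ia_{si}(B_0\beta_s)_j^{i-1}B_0\beta_s|_\infty\le\zeta$ whenever $j\in A_s$.*

**Proof.** *Whitening.* We have $B=B_0(I-G)$, where the row $G_j$ is the least squares coefficient vector of $z_j$ on its predecessors. In particular, the law of $B$ does not depend on $\Sigma$.

Given the preceding data columns, $G_j$ is centered Gaussian, with covariance equal to their inverse Gram matrix. Replace $G_j$ by zero when this covariance has norm above $4/T_0$. This changes $G$ with probability at most $e^{-cT}$.

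For fixed unit vectors $p,q$, the sum $p^\top Gq$ now has conditionally Gaussian martingale increments with total variance at most $4/T_0$. Hence
$$P(|p^\top Gq|>t)\le2e^{-T_0t^2/8}.$$
For $j'<j$, the $(j',j)$ entry of $(I-G)(I-G)^\top$ is $-G_j^\top(e_{j'}-G_{j'})$. It is conditionally Gaussian with variance at most $4|e_{j'}-G_{j'}|^2/T_0$. Finally, $(BB^\top)_{jj}=B_{jj}^2(1+|G_j|^2)$ is distributed as $T_0/\chi^2_{T_0}$.

Put $\Delta=BB^\top-I$ and $\zeta_0=C\sqrt{\Lambda/T}$. Union bounds and a net of the sphere give, with probability at least $1-C/T$,
$$\|B-I\|\le\sqrt n\zeta_0,\qquad\max_s|(B-B_0)\beta_s|_\infty\le\zeta_0,\qquad\max_{j,j'}|\Delta_{jj'}|\le\zeta_0 .\tag{8}$$
Given such a $B$, the vector $\hat b$ has mean $Bb$ and total variance at most $C\sigma^2L^2n/T$.

*Bias.* Let $P_i(\theta)=\sum_sa_{si}(\beta_s^\top\theta)^i$. The Hermite generating function gives
$$E\,ye^{\theta^\top\tilde z-|\theta|^2/2}=e^{\theta^\top\Delta\theta/2}\sum_iP_i(B^\top\theta)/\sqrt{i!}.$$
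Comparing homogeneous parts, we obtain numerical constants $\kappa_{il}$ such that
$$E\hat P_i(\theta)=P_i(B^\top\theta)+\sum_{1\le l<i/2}\kappa_{il}(\theta^\top\Delta\theta)^lP_{i-2l}(B^\top\theta).$$
The coefficient tensor of each $P_i$ has Euclidean norm at most one. So the Hessian of this expression at $\hat b$ is within $C(\|B-I\|+|\hat b-b|)$ of $\nabla^2P_i(b)=\sum_s\mu_s\beta_s\beta_s^\top$.

In the gradient at $e_j$, the terms with $l\ge1$ have entries $O(\zeta_0)$, by (8). The remaining term is
$$i\sum_ta_{ti}(B\beta_t)_j^{i-1}B\beta_t .$$
Replacing its last factor by $B_0\beta_t$ costs $O(\zeta_0)$ per entry, since $\sum_t|a_{ti}||(B\beta_t)_j|^{i-1}\le C$ by Cauchy–Schwarz. The vectors $B_0\beta_t$ have disjoint supports. So replacing $(B\beta_t)_j$ by $(B_0\beta_t)_j$ also costs $O(\zeta_0)$ per entry. Only $t=s$ then remains.

*Sampling error.* Each summand $Y$ in the Hessian satisfies, for unit $v$,
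$$|Yv|\le C|y|(1+|\hat b^\top\tilde z|)^i(1+|v^\top\tilde z|)(1+|\tilde z|).$$
Also $\|y\|_q\le C\sigma L\sqrt q$ for $q\ge2$. Hölder's inequality gives $\|EY^2\|\le C\sigma^2L^2n$. Using moments of order $\log T$ gives $E\max_t\|Y_t\|^2\le\sigma^2n^2\Lambda^C$.

By (5) and $n\le T$, the expected error of the Hessian is at most $\sigma\Lambda^C\sqrt{n/T}$. Applying (5) to the diagonal matrix of all $n^2$ gradient entries bounds their expected maximal error by $\sigma\Lambda^C/\sqrt T$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 3.2.** Choose $C_k$ so large that
$$\delta:=\zeta\sqrt{nR^{k-1}}\le c\,\epsilon^{6k+4},$$
with $c$ sufficiently small. Outside the event of Lemma 7.4, Lemma 7.2 bounds the conditional risk by $2$. We therefore work on that event.

Let $m_s=|A_s|$. Call a group *small* if $m_s\le R$, and *large* otherwise. Discard the small groups with $\ell_s^2<\epsilon m_s/n$ and the large groups with $\ell_s^2<\epsilon/R$. By A5, their total squared weight is at most $2\epsilon$.

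Also set aside the groups counted in (7). For each remaining group, fix an order $2\le i\le k$ with $|c_i(g_s)|>\epsilon$. By (2), $c_1(g_s)\ge\epsilon^2$.

*Small groups.* Choose $j\in A_s$ with $\beta_{sj}^2\ge1/m_s$. The target vector in Lemma 7.4(c) has squared norm at least
$$c\,\epsilon^2\ell_s^2m_s^{1-i}\ge c\,\epsilon^3m_s/(nR^{k-1}).$$
The thresholded vector is supported on $A_s$ and lies within $2\zeta\sqrt{m_s}$ of this target. Up to sign, its normalization $w_s$ therefore satisfies $|w_s-\beta_s|\le C\delta\epsilon^{-3/2}\le\epsilon$.

*Large groups.* Fix $i$. Let $\mathcal E$ be the error matrix in Lemma 7.4(b), so that $\|\mathcal E\|\le\delta R^{-(i-1)/2}\le\eta_i/2$.

Every group has $|\mu_s|\le k^2\ell_s^{i-1}$. Weyl's inequality and $\sum_s\ell_s^2\le1$ then give
$$\operatorname{rank}\Pi\le(2k^2/\eta_i)^{2/(i-1)}\le C\epsilon^{-6k-2}R,\qquad\|\Pi\mathcal E\|_F^2\le C\epsilon^{-6k-2}\delta^2R^{2-i}.$$

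The remaining large groups of order $i$ satisfy $|\mu_s|\ge\epsilon^{2k}\ell_s^{i-1}\ge\eta_i/\epsilon$. For these groups,
$$|(I-\Pi)\beta_s|\le(\eta_i+\|\mathcal E\|)/|\mu_s|\le2\epsilon,\qquad\ell_s^2/\mu_s^2\le\epsilon^{-5k}R^{i-2}.$$
Put $q_s=\mu_s^{-2}\sum_{j\in A_s}|\Pi\mathcal Ee_j|^2$. Summing over them gives
$$\sum_s\ell_s^2q_s\le C\epsilon^{-11k-2}\delta^2\le\epsilon^5 .$$
Discard those with $q_s>\epsilon^4$. Their total squared weight is at most $\epsilon$.

Call $j\in A_s$ *clean* if $\beta_{sj}\ne0$ and $|\Pi\mathcal Ee_j|\le\epsilon|\mu_s\beta_{sj}|$. The other coordinates carry at most $q_s/\epsilon^2\le\epsilon^2$ of $|\beta_s|^2$. In particular, there is a clean coordinate $j_s$.

Since $v_j=\mu_s\beta_{sj}\Pi\beta_s+\Pi\mathcal Ee_j$, every clean $j$ satisfies
$$|v_j/(\mu_s\beta_{sj})-\beta_s|\le3\epsilon .$$
Clean columns are thus within $2^\circ$ of the line through $\beta_s$. So $\hat A(j_s)$ contains all clean coordinates of $A_s$. Up to sign, its normalized candidate $w_s$ satisfies $|w_s-\beta_s|\le8\epsilon$.

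Every column indexed by $\hat A(j_s)$ is within $28^\circ$ of the line through $\beta_s$. These lines are orthogonal, so the clusters $\hat A(j_s)$ are disjoint for fixed $i$.

*Estimation.* Let $\mathcal S$ be the set of groups for which we have found $w_s$. These vectors form at most $k$ orthonormal families. Put $\bar w_s=B^\top w_s/|B^\top w_s|$. Then $|\bar w_s-\beta_s|\le C\epsilon$, and the matrix with columns $\bar w_s$ has norm at most $2\sqrt k$.

Define
$$F^*=\hat b^\top\tilde z+\sum_{s\in\mathcal S}\ell_sr_s(\bar w_s^\top z).\tag{9}$$
Lemma 7.3 gives $\|F^*-f\|\le\{\sum_{s\notin\mathcal S}\ell_s^2\nu(g_s)\}^{1/2}+C\epsilon$.

The term indexed by $s$ in (9) is a $CL\ell_s$-Lipschitz function of $w_s^\top\tilde z$, with absolute value at most $CL\ell_s$ at zero. Its step approximation on the grid of Step 3 has $L^2$ error at most $CL\ell_s/T$. The absolute values of its coefficients sum to at most $C\Lambda^2\ell_s$. The linear term is treated in the same way, with weight one.

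Since $\sum_s\ell_s\le\sqrt n$, the convex hull of the dictionary contains a function within $\epsilon$ of $F^*$. The dictionary has logarithmic size $O(\Lambda)$, so Lemma 7.2 proves (7).

The procedure forms only vectors, $n\times n$ matrices and dictionaries of polynomial size. This gives the stated running time. $\square$

**Proof of Theorem 3.3.** Screen, whiten and compute $\hat b$ as above, with $k=1$.

If the groups are given, take $w_s$ to be the normalized restriction of $\hat b$ to $A_s$. Then $a_{s1}|w_s-\beta_s|\le2|(\hat b-b)_{A_s}|$. By (2) and Cauchy–Schwarz,
$$\sum_s\ell_s^2\|r_s'\|^2|w_s-\beta_s|^2\le4\sum_s\ell_s|(\hat b-b)_{A_s}|\le4|\hat b-b| .$$
Lemma 7.3 and the estimation argument above give risk $C\epsilon$.

Otherwise, aggregate zero and all functions $[\hat b^\top\tilde z+\sum_s\psi_s(w_s^\top\tilde z)]$ of the following form.

- The $w_s$ are nonzero, have disjoint supports, and have entries in $T^{-1}\mathbb Z\cap[-1,1]$.
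- The $\psi_s$ are step functions with knots in $(\epsilon/\Lambda)\mathbb Z\cap[-\Lambda,\Lambda]$ and values in $T^{-2}\mathbb Z\cap[-T,T]$.

This dictionary is bounded by $\Lambda$ and has logarithmic size at most $Cn\Lambda^3/\epsilon$.

Take $w_s$ to be a rounding of $\beta_s$, and include all groups in (9). Then $\|F^*-f\|\le C\epsilon$. Approximate each nonlinear term by a step function whose error is centered and has norm at most $C\epsilon\ell_s$. By the first part of Lemma 7.3, the total error is at most $C\epsilon$. Rounding the values and clipping add $O(1/T)$. Lemma 7.2 finishes the proof. $\square$

**Proof of Theorem 3.4.** Suppose that a polynomial-time estimator has maximal risk at most $(1-c)\eta^2$ along a subsequence. We use it to find a clique.

Put $d=k+1$. Choose $\delta'>0$ so small that $N=\lceil R^2K^{\delta'}\rceil$ satisfies
$$N=o(K),\qquad T+N^d\le\sigma^2K^{1-\delta'}R^k.\tag{10}$$
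This is possible by (3) and Assumption 3.1. The input is a $d$-uniform hypergraph on $N+k$ vertices, with a planted clique of size $R+k$.

*From a hypergraph to a Gaussian array.* Run what follows for every ordered $k$-tuple $(o_2,\dots,o_d)$ of distinct vertices. We analyze a uniformly chosen tuple inside the clique. The rest of the clique is then a uniform $R$-subset $A_1$ of the other $N$ vertices.

For a multiset $e=\{j_1\le\dots\le j_d\}$ of these vertices, replace $j_l$ by $o_l$ whenever $j_l=j_{l-1}$, and read the indicator of the resulting edge. Distinct multisets give distinct edges. The bits equal one for multisets inside $A_1$, and are otherwise independent and fair.

Put $\lambda=1/\log K$. Map a one to a draw from $N(\lambda,1)$. Map a zero to a draw from the density proportional to $\{2\varphi(t)-\varphi(t-\lambda)\}_+$, using rejection sampling. This device comes from Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

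The omitted negative part has mass $O(e^{-c\log^2K})$. So, up to total variation $o(1)$, we obtain independent variables $Y_e\sim N(\lambda\mathbf 1\{e\subset A_1\},1)$.

*From the array to a regression sample.* Identify the $N$ vertices with $N$ of the first $K$ variables. Among the other $K-N$, form as many disjoint groups $A_2,\dots,A_S$ of size $R$ as possible. Then $SR=(1-o(1))K$. Draw $X_t\sim N(0,I_J)$, and put
$$u_s=R^{-1/2}\sum_{j\in A_s}x_j,\qquad\tau=\sqrt{R/K},\qquad a=\tau\eta R^{-d/2}.$$

If $e$ has multiplicities $e(j)$, let $H_e=\prod_jh_{e(j)}(x_j)$ and $\Phi_{te}=\{d!/\prod_je(j)!\}^{1/2}H_e(X_t)$. The Hermite addition formula reads
$$h_d(u_1(X_t))=R^{-d/2}\sum_{e\subset A_1}\Phi_{te}.$$

The rows $\Phi_t$ have covariance at most $d!\,I$. By (6),
$$\|E|\Phi_t|^2\Phi_t\Phi_t^\top\|\le CN^d,\qquad E\max_t|\Phi_t|^4\le CN^{2d}\log^{2d}T .$$
So (5) gives $\|\Phi\|^2\le(T+N^d)\log^CK$ with probability $1-o(1)$. Since $a^2\le1/(KR^k)$, (10) then implies $(a/\lambda)^2\|\Phi\|^2\le\sigma^2/4$.

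We can therefore draw $\xi\sim N(0,\sigma^2I/4-(a/\lambda)^2\Phi\Phi^\top)$ and set
$$y_t=\frac1{2\sqrt K}\sum_{j\le K}X_{tj}+\tau\eta\sum_{s\ge2}h_d(u_s(X_t))+\frac a\lambda(\Phi Y)_t+\xi_t .$$
Given the design, the errors are independent $N(0,\sigma^2/4)$. With probability $1-o(1)$, all $|u_s(X_t)|$ are at most $\log K$, where $h_d=\tilde h$. Up to total variation $o(1)$, this is a sample from a model in the theorem.

Permute the first $K$ variables uniformly at random before calling the estimator. In the exact model, $A_1$ is then uniform among the $S$ groups, given the data and the unordered collection of groups.

*From the estimate to the clique.* By Markov's inequality, $\|\hat f-f\|^2\le(1-c/2)\eta^2$ with probability bounded away from zero. Work on this event.

For $d$-sets $e$ of the first $K$ variables, compute $\hat\theta_e=\langle\hat f,H_e\rangle/(a\sqrt{d!})$. Since $\hat fH_e$ has a bounded moment of order $3/2$, simulation does this to any inverse polynomial accuracy in polynomial time.

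Call $e$ *planted* if it lies inside a group. There are $Q=S\binom Rd$ planted sets, and $Qa^2d!=(1-o(1))\eta^2$. Bessel's inequality and Lemma 7.1(c) give
$$\sum_e(\hat\theta_e-\mathbf 1\{e\text{ planted}\})^2\le(1-c')Q .$$
Mark $e$ when $\hat\theta_e\ge c'/4$. At least $c'Q/2$ planted sets are marked. Since $\sum_e\hat\theta_e^2\le4Q$, at most $CQ$ sets are marked in all.

For a $k$-set $e'$, let $V(e')=\{j:e'\cup\{j\}\text{ is marked}\}$. Average over the $k$-sets lying inside groups. The mean size of $V(e')$ is at most $CR$, and its mean intersection with the group of $e'$ is at least $cR$.

After adjusting constants, a positive fraction of these $k$-sets satisfy both bounds. Hence a positive fraction of the groups contain such a set. By symmetry, with probability bounded away from zero, some $V(e')$ has size at most $CR$ and contains at least $cR$ vertices of $A_1$.

Put $t=\lceil3\log_2K\rceil$. A random $t$-subset of this $V(e')$ lies in $A_1$ with probability at least $K^{-C}$. So polynomially many draws from each $V(e')$ produce one.

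Finally, join two of the $N$ vertices when together with $o_3,\dots,o_d$ they form an edge of the input. With probability $1-o(1)$, this graph has two properties:

- each vertex outside $A_1$ has at most $0.6R$ neighbors in $A_1$;
- no $t$ vertices of $A_1$ have $t$ common neighbors outside $A_1$, because $K^{2t}2^{-t^2}\to0$.

Take the $t$-subset together with its common neighbors, and delete the vertices with fewer than $0.8R$ neighbors in this set. What remains is $A_1$. Checking the candidates against the input identifies the clique, which contradicts Assumption 2.2. $\square$

**Proof of Theorem 3.5.** *The family.* Put
$$m=\lfloor(1-\epsilon)K/(R-1)\rfloor,\qquad M=K-(R-1)m,\qquad\tau=\sqrt{m/K},\qquad\theta=\sqrt{m/M}.$$
Split the first $K$ variables uniformly into groups $A_1,\dots,A_{R-1}$ of size $m$ and one group $A_0$ of size $M$. Let $u_s$ be the normalized sum over $A_s$.

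For $s\ge1$, use weight $\tau$ and link $g$. On $A_0$, use weight $\sqrt{M/K}$ and link $g_0=\theta^{-1}U_\theta g$. Since $g_0'=U_\theta g'$, this link lies in the same class as $g$. It is chosen to cancel the first-order information about the partition, much as degrees are balanced in the block model of Brennan and Bresler (2020).

Write $c_i=c_i(g)$. The linear part $f_1=c_1K^{-1/2}\sum_{j\le K}x_j$ does not depend on the partition. The remainder is $F=\sum_{s\ge0}F_s$, where
$$F_s=\tau\sum_{i>k}c_ih_i(u_s)\quad(s\ge1),\qquad F_0=\tau\sum_{i>k}\theta^{i-2}c_ih_i(u_0).$$
These functions are orthogonal, and each has norm at most $\tau$.

Let $\sigma_0=\sigma/4$. If $|F(x)|\le\sigma_0$, set $y=f_1(x)+\sigma_0\xi$, where $\xi$ is a sign with mean $F(x)/\sigma_0$. Otherwise set $y=f(x)$. Then A1–A5 hold.

Fix a degree $D$ estimator. Put $\hat F=\hat f-f_1$ and $V=E\|\hat F\|^2$, which we may assume finite. We show that
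$$E\langle\hat F,F\rangle\le o(1)\sqrt V.\tag{11}$$
The risk is then at least $\|F\|^2+V-o(1)\sqrt V\ge(1-\epsilon)\nu(g)-o(1)$, as required.

*One hidden group.* Fix $s\ge1$, and condition on all groups other than $A=A_s$ and $A_0$. Put $p=m/(m+M)$, $q=1-p$ and
$$v=\sqrt p\,u_s+\sqrt q\,u_0,\qquad w_A=\sqrt q\,u_s-\sqrt p\,u_0,\qquad\phi_A=F_s+F_0-E(F_s+F_0\mid v).$$
Neither $v$ nor $\mu:=F-\phi_A$ depends on $A$.

By the addition formula, the coefficient of $h_{i-l}(v)h_l(w_A)$ in $F_s+F_0$ is
$$\tau c_i\binom il^{1/2}p^{(i-l)/2}q^{l/2}\{1+(-1)^l\theta^{2l-2}\}.$$
It vanishes for $l=1$, and the terms with $l=0$ are removed in $\phi_A$.

Let $A'$ be an independent copy of $A$, and put $\omega=\langle w_A,w_{A'}\rangle$. Then
$$|\langle\phi_A,\phi_{A'}\rangle|\le4\tau^2\sum_{i>k}c_i^2\sum_{l\ge2}\binom ilp^{i-l}(q|\omega|)^l\le C\tau^2\omega^2(p+|\omega|)^{k-1}.$$
For the last step, the inner sum is at most $\binom i2\omega^2(p+|\omega|)^{i-2}$, and also at most one. Use the first bound when $p+|\omega|\le1/2$, and the second otherwise.

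The overlap $|A\cap A'|=m(p+q\omega)$ is hypergeometric. Moreover $p\asymp\tau^2\asymp1/R$ and $m\ge c\sqrt K$. Bernstein's inequality gives $\|\omega\|_d\le Cd/\sqrt K$ for every $d\ge1$.

Let $\bar\phi_A=\phi_A\mathbf 1\{|\phi_A|\le\sigma_0/2\}$. Both $\phi_A$ and $\mu$ are centered and $CL$-Lipschitz. So each exceeds $\sigma_0/2$ in absolute value with probability at most $2e^{-c\log^2K}$. Using $R^2\le K$, we obtain
$$\big\|\langle\bar\phi_A,\bar\phi_{A'}\rangle\big\|_d\le\frac{Cd^{k+1}}{KR^k},\qquad\big\|\langle F_s^A,F_s^{A'}\rangle\big\|_2\le\tau^2\|(p+q\omega)^2\|_2\le\frac C{R^3}.\tag{12}$$
The outer norms here are taken over $(A,A')$.

*Expanding the likelihood.* Let $\mathcal E_1$ be the event that $|\mu(X_t)|\le\sigma_0/2$ for all $t$. Let $I_A$ be the indicator that $|\phi_A(X_t)|\le\sigma_0/2$ for all $t$. Both events have probability $1-o(1)$.

Given a design in $\mathcal E_1$, let $Q$ be the law of independent signs $\xi_t$ with means $\mu_t=\mu(X_t)/\sigma_0$. Let $\chi_t$ be their standardizations. When $I_A=1$, the true law of the signs has $Q$-density
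$$\mathcal L^A=\prod_t\Big\{1+\frac{\phi_A(X_t)}{\sigma_0\sqrt{1-\mu_t^2}}\,\chi_t\Big\}.$$
Put $\mathcal L=E_A(I_A\mathcal L^A)$ and $\mathcal M=E_A(I_A\mathcal L^AF_s^A)$. Denote their homogeneous parts of degree $d$ in $\chi$ by $\mathcal L_d$ and $\mathcal M_d$.

Let $\lambda=T/(\sigma^2KR^k)$. Expand the squared coefficients using two copies $A,A'$, and integrate over the independent $X_t$. By (12),
$$E\,\mathbf 1_{\mathcal E_1}E_Q\mathcal L_d^2\le\binom Td\Big(\frac C{\sigma^2}\Big)^dE|\langle\bar\phi_A,\bar\phi_{A'}\rangle|^d\le(C\lambda d^k)^d.\tag{13}$$
The same calculation for $\mathcal M_d$ has the extra factor $\langle F_s^A,F_s^{A'}\rangle$. By Cauchy–Schwarz, with $0^0=1$,
$$E\,\mathbf 1_{\mathcal E_1}E_Q\|\mathcal M_d\|^2\le CR^{-3}(C\lambda d^k)^d.\tag{14}$$

Let $\mathcal E_2\subset\mathcal E_1$ be the event that
$$\mathcal L_0\ge\frac34,\qquad\sum_{d=1}^{2D}(4D)^{d/2}(E_Q\mathcal L_d^2)^{1/2}\le\frac1{4\cdot12^4}.$$
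Since $\mathcal L_0=E_AI_A$ and $\lambda D^{k+1}\to0$, (13) gives $P(\mathcal E_2)\to1$.

*Comparing second moments.* The function $H=\|\hat F\|^2$ is a nonnegative polynomial of degree at most $2D$ in the signs. In this paragraph, norms are taken under $Q$.

By (6), $\|H\|_4\le12^D\|H\|_2$. Interpolation gives first $\|H\|_2\le12^{2D}\|H\|_1$, and then $\|H\|_{1+1/D}\le12^4\|H\|_1$. Also $\|\mathcal L_d\|_{D+1}\le(4D)^{d/2}\|\mathcal L_d\|_2$. On $\mathcal E_2$, Hölder's inequality therefore gives
$$E_Q(H\mathcal L)\ge\tfrac34E_QH-\sum_{d=1}^{2D}\|H\|_{1+1/D}\|\mathcal L_d\|_{D+1}\ge\tfrac12E_QH .$$
Averaging over the design and the other groups yields $E\,\mathbf 1_{\mathcal E_2}E_QH\le2V$.

*Summing over groups.* Put $\iota_s=\mathbf 1_{\mathcal E_2}I_{A_s}$. By Cauchy–Schwarz and (14),
$$E\,\iota_s\langle\hat F,F_s\rangle=E\,\mathbf 1_{\mathcal E_2}E_Q\Big\langle\hat F,\sum_{d\le D}\mathcal M_d\Big\rangle\le CR^{-3/2}\sqrt V .$$
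These terms sum to at most $CR^{-1/2}\sqrt V$. By orthogonality and symmetry,
$$E\Big\|F_0+\sum_{s\ge1}(1-\iota_s)F_s\Big\|^2\le\tau^2+P(\iota_1=0)=o(1).$$
One more application of Cauchy–Schwarz proves (11). $\square$

**Proof of Theorem 3.1.** Part (a) is Theorem 3.3 with $\epsilon=K^{-c}$. Part (b) follows from Theorem 3.2 with $\epsilon=1/\log K$, together with Lemma 7.1(a).

By Lemma 7.1(c), the link $u/2+\eta\tilde h$ lies in $\mathcal G$ for every fixed $\eta^2<\gamma_k$ and all large $K$. It lies in $\mathcal G^\uparrow$ for $\eta=c(\log K)^{-k}$. Theorem 3.4 gives (c), on letting $\eta^2\uparrow\gamma_k$ in the first case.

For (d), apply Theorem 3.5 to the first of these links, and to a link attaining $\gamma_k^\uparrow$. Then let $\epsilon\downarrow0$ and $\eta^2\uparrow\gamma_k$. $\square$
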